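# A Short Convergence Proof for Nearest Neighbor Identification of Hammerstein Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Greblicki and Pawlak's convergence theorem for the nearest neighbor estimate of a Hammerstein nonlinearity is given a short proof under its original assumptions. The input is i.i.d. with an arbitrary density, the nonlinearity is square integrable, the impulse response is absolutely summable, and the noise is white and independent of the input. If the number of neighbors $k_n$ tends to infinity and $k_n/n\to0$, the estimate converges in probability at every continuity point of the nonlinearity in the support of the input. Each lag of the dynamics is bounded by the maxima of two ordinary random walks, so no covariances of ordered data are needed. The same bound gives convergence of the mean integrated squared error. It also gives the pointwise mean squared rate $n^{-2/3}$ when the nonlinearity is bounded and locally Lipschitz and the density is locally bounded away from zero.**

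***Index Terms*—Hammerstein system, nearest neighbor, nonparametric regression, dependent data, maximal inequality, rate of convergence.**

## I. Introduction

A Hammerstein system is a static nonlinearity followed by a linear filter. With an i.i.d. input, recovering the nonlinearity is a regression problem whose errors contain the filtered past of the input. Kernel and orthogonal series solutions are treated in [2]. The nearest neighbor estimate, whose theory for independent data can be found in [3], [4], was applied to this problem by Greblicki and Pawlak [1]. Their main result, [1, Theorem 1], asserts pointwise consistency with no condition on the input density. A weighted estimate is the subject of their later paper [5], whose arguments we have not examined.

The difficulty is that every input plays two roles. It competes for a place among the neighbors, and it disturbs all later outputs. The proof in [1] expands the variance of the disturbance over pairs of neighbors, conditions on their arrival times, and resums the autocovariances of the filtered process. That computation also needs a correction, since it treats the disturbance as independent of the ranks of the inputs (see Remark 2).

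Our proof separates the two roles. For a given lag, we divide the sampling times into two classes so that the lag always leads out of a class. Within one class, the inputs that determine the ordering are then independent of the inputs being summed. The sum over the neighbors becomes a value of a random walk, and Doob's inequality bounds it.

The ingredients are classical. Splitting a dependent sum into sums of independent terms goes back to Hoeffding [6], was developed by Janson [7], and is applied to lagged products in [8]. Partial sums of concomitants of order statistics were studied for independent pairs by Bhattacharya [9] and Sen [10]. The treatment of the bias is the usual one [4], and the passage to global convergence is Stone's [3]. What we add is the observation that splitting lag by lag, followed by a maximal inequality, removes the dependence between the selected neighbors and the disturbance. We know of no earlier use of this argument for the present problem.

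Sections II and III describe the system and the estimate. Section IV proves the main theorem and deduces global convergence, and Section V deduces the rate. Section VI delimits which statements of [1] are recovered. The appendices prove the two classical inequalities that we use. Only the first is needed for the main theorem.

## II. The Identification Problem

The input $\{U_j; j\in\mathbb Z\}$ is i.i.d. with density $f$, and $U$ denotes a generic input. The output is

$$Y_j=\sum_{l=0}^{\infty}\lambda_lV_{j-l}+\varepsilon_j,\qquad V_j=m(U_j), \tag{1}$$

where $m$ is a Borel function. The noise $\{\varepsilon_j\}$ is independent of the input, and its terms are uncorrelated, with mean zero and variance $\sigma_\varepsilon^2<\infty$. As in [1], we assume that

$$\sigma_V^2=Em^2(U)<\infty,\qquad \Lambda=\sum_{l=1}^{\infty}|\lambda_l|<\infty, \tag{2}$$

and adopt the normalization $Em(U)=0$, $\lambda_0=1$. The series in (1) then converges absolutely with probability one. These assumptions are in force throughout.

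The support $\mathcal S$ consists of the points $u$ with $P\{|U-u|\le a\}>0$ for all $a>0$. It satisfies $P\{U\in\mathcal S\}=1$. For a random variable $X$ we write $\|X\|=(EX^2)^{1/2}$.

## III. Identification Algorithm

The data are $(U_1,Y_1),\dots,(U_n,Y_n)$. Choose an integer $k=k_n$ with $1\le k\le n$. Let $J=J(u)\subset\{1,\dots,n\}$ be the set of times of the $k$ inputs closest to $u$. Ties have probability zero for each $u$, and we break them by time. The estimate is

$$\widehat m(u)=\frac1k\sum_{j\in J}Y_j .$$

Substituting (1) gives

$$\widehat m(u)-m(u)=\Phi_n(u)+\Xi_n(u), \tag{3}$$

where

$$\Phi_n(u)=\frac1k\sum_{j\in J}\bigl(m(U_j)-m(u)\bigr),\qquad
\Xi_n(u)=\frac1k\sum_{j\in J}\varepsilon_j+\frac1k\sum_{l=1}^{\infty}\lambda_l\sum_{j\in J}V_{j-l}.$$

## IV. Convergence

The following is [1, Theorem 1], with the same hypotheses and conclusion.

**Theorem 1:** If

$$k_n\to\infty\quad\text{and}\quad k_n/n\to0\quad\text{as }n\to\infty, \tag{4}$$

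then $\widehat m(u)\to m(u)$ in probability at every $u\in\mathcal S$ at which $m$ is continuous.

*Proof:* Fix a lag $l\ge1$. Divide $\{1,\dots,n\}$ into two classes according to the parity of $\lfloor j/l\rfloor$, and let $C$ be either class. Subtracting $l$ changes the parity, so $C$ and $C-l$ are disjoint.

List the elements of $C$ as $j_1,j_2,\dots$ in order of increasing $|U_j-u|$. This ordering depends only on $\{U_j;j\in C\}$, which is independent of $\{V_{j-l};j\in C\}$. Hence $V_{j_1-l},V_{j_2-l},\dots$ are i.i.d. with mean zero and variance $\sigma_V^2$. The set $J\cap C$ is an initial segment of the list, of length at most $k$. Therefore

$$\Bigl|\sum_{j\in J\cap C}V_{j-l}\Bigr|\le\max_{0\le t\le\min(k,|C|)}\Bigl|\sum_{i=1}^{t}V_{j_i-l}\Bigr|. \tag{5}$$

By Doob's inequality (Lemma 1 in Appendix A), the right side has norm at most $2\sigma_V\sqrt k$. Adding the two classes gives $\|\sum_{j\in J}V_{j-l}\|\le4\sigma_V\sqrt k$. Also $\|\sum_{j\in J}\varepsilon_j\|=\sigma_\varepsilon\sqrt k$, because the noise is white and independent of $J$. The triangle inequality now yields

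$$\|\Xi_n(u)\|\le\frac{D}{\sqrt k},\qquad D=\sigma_\varepsilon+4\Lambda\sigma_V, \tag{6}$$

which tends to zero.

It remains to treat $\Phi_n(u)$. Given $\eta>0$, choose $a>0$ such that $|m(v)-m(u)|\le\eta$ on $[u-a,u+a]$. By the law of large numbers, the fraction of $U_1,\dots,U_n$ in this interval tends to $P\{|U-u|\le a\}>0$, whereas $k/n\to0$. So, with probability tending to one, the interval contains the $k$ nearest inputs, and then $|\Phi_n(u)|\le\eta$. In view of (3), the theorem follows. ■

*Remark 1:* The length of the segment $J\cap C$ does depend on the variables being summed. Taking the maximum in (5) makes that dependence irrelevant. The bound (6) holds for every real $u$ and all $1\le k\le n$, and it uses neither (4) nor continuity.

*Remark 2:* Put $\Psi_n=k^{-1}\sum_{j\in J}\sum_{l\ge1}\lambda_lV_{j-l}$. The proof in [1] computes the moments of $\Psi_n$ as if selecting the neighbors did not affect the lagged inputs. In particular, it takes $E\Psi_n=0$, which can fail.

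Let $U$ be uniform on $[-1,1]$, $m(v)=|v|-1/2$, $\lambda_1=1$, and $\lambda_l=0$ for $l\ge2$. Take $u=0$, $n=2$ and $k=1$. If $U_1$ is the nearer input, then $\Psi_n=V_0$, with conditional mean $0$. Otherwise $\Psi_n=V_1$, and $|U_1|$ is the larger of two uniform variables on $[0,1]$, so the conditional mean is $2/3-1/2$. Thus $E\Psi_n=1/12$. The proof above does not require $\Psi_n$ to be centered.

**Corollary 1:** If (4) holds and $m$ is bounded on $\mathcal S$, then $E(\widehat m(u)-m(u))^2\to0$ at every $u\in\mathcal S$ at which $m$ is continuous.

*Proof:* The variables $\Phi_n(u)$ are uniformly bounded and tend to zero in probability. Hence $\|\Phi_n(u)\|\to0$, and (3) and (6) apply. ■

Since (6) does not depend on $u$, global convergence reduces to the noiseless, memoryless case. The next result contains [1, Theorem 3 and Corollary 2], and does not need their assumption that $m$ is bounded.

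**Theorem 2:** If (4) holds, then

$$E\int(\widehat m(u)-m(u))^2f(u)\,du\to0 .$$

Consequently, $\int|\widehat m(u)-m(u)|f(u)\,du\to0$ in probability.

*Proof:* Let $U'$ have density $f$ and be independent of the input and the noise. Write $A_ng=k^{-1}\sum_{j\in J(U')}g(U_j)$. By (3) and (6), it is enough to show that $\|A_nm-m(U')\|\to0$.

Given $\eta>0$, take a bounded continuous $g$ with $\|m(U)-g(U)\|\le\eta$. Lemma 2 in Appendix B, applied to $m-g$, gives

$$\|A_nm-m(U')\|\le(\sqrt2+1)\eta+\|A_ng-g(U')\|.$$

The last paragraph of the proof of Theorem 1 applies to $g$ at every point of $\mathcal S$. So the last norm tends to zero by bounded convergence. As $\eta$ is arbitrary, the first claim follows. The second follows from the Cauchy–Schwarz and Markov inequalities. ■

## V. Convergence Rate

We now impose the conditions of [1, Section V]. Fix $u$, and suppose that for some positive $a,\delta,\alpha,M$,

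$$f(v)\ge\delta\ \text{ and }\ |m(v)-m(u)|\le\alpha|v-u|\ \text{ for }|v-u|\le a,\qquad |m|\le M\text{ on }\mathcal S. \tag{7}$$

Let $G(r)=P\{|U-u|\le r\}$, so that $G(r)\ge2\delta\min(r,a)$. Considering $|v-u|\le a$ and $|v-u|>a$ separately, we find

$$|m(v)-m(u)|\le L\,G(|v-u|)\quad\text{for }v\in\mathcal S,\qquad L=\frac{\max(\alpha,2M/a)}{2\delta}.$$

Since $G$ is a continuous distribution function, the variables $G(|U_j-u|)$, $1\le j\le n$, are independent and uniform on $[0,1]$. If $T$ is the $k$th smallest of them, then $|\Phi_n(u)|\le LT$ almost surely. The variable $T$ has the beta distribution with parameters $k$ and $n-k+1$, so

$$ET^2=\frac{k(k+1)}{(n+1)(n+2)}\le\frac{2k^2}{n^2}.$$

Together with (3) and (6), this proves a finite-sample form of [1, Theorem 4].

**Theorem 3:** Under (7), for all $1\le k\le n$,

$$E(\widehat m(u)-m(u))^2\le\frac{4L^2k^2}{n^2}+\frac{2D^2}{k}.$$

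In particular, for any $c>0$, the choice $k_n=\lceil cn^{2/3}\rceil$ gives $E(\widehat m(u)-m(u))^2=O(n^{-2/3})$.

No choice of $k_n$ improves this order for all systems satisfying (7), which is the optimality asserted in [1, Theorem 6]. To see this, we use a centered version of the example given there. Let $U$ be uniform on $[-1,1]$, $m(v)=|v|-1/2$, $\lambda_l=0$ for $l\ge1$, $\sigma_\varepsilon=1$, and $u=0$. The $i$th smallest of the $|U_j|$ has mean $i/(n+1)$, so

$$E\Phi_n(0)=\frac{k+1}{2(n+1)}\ge\frac{k}{2n}.$$

Since the noise is centered and independent of the input,

$$E(\widehat m(0)-m(0))^2=E\Phi_n^2(0)+\frac1k\ge\frac{k^2}{4n^2}+\frac1k\ge\frac14n^{-2/3}.$$

For the last step, keep the first term if $k\ge n^{2/3}$ and the second otherwise.

## VI. Final Remarks

The single bound (6) carries all the dependence in the problem. It yields the main theorem of [1] at full strength, along with Theorems 3, 4 and 6 and Corollaries 1 and 2 of that paper. We have not sought the best constant. Our $D^2$ is in general larger than the asymptotic variance constant $\sigma_\varepsilon^2+\sigma_V^2\sum_{l\ge1}\lambda_l^2$ reported in [1], which enters none of those statements and is not derived here.

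We do not recover the uniform results [1, Theorems 2 and 5], because they fail as stated. Take $m\equiv0$, a uniform input on $[0,1]$, and i.i.d. standard normal noise. Any $k$ consecutive sorted inputs are the $k$ nearest neighbors of the midpoint of their range. Hence $\sup_{u\in\mathcal S}|\widehat m(u)|$ is at least the largest absolute value of $\lfloor n/k\rfloor$ independent $N(0,1/k)$ variables. When $n/k\to\infty$, this maximum is asymptotic in probability to $(2\log(n/k)/k)^{1/2}$.

For $k_n=\lceil\sqrt{\log n}\,\rceil$, which [1, Theorem 2] permits, the maximum diverges. For $k_n$ of order $(n/\log n)^{2/3}$, as in [1, Theorem 5], it has order $n^{-1/3}\log^{5/6}n$, which exceeds the stated $n^{-1/3}\log^{1/3}n$.

## Appendix A

The following is Doob's $L_2$ inequality for a random walk [11]. We include a standard proof.

**Lemma 1:** Let $X_1,\dots,X_k$ be i.i.d. with mean zero and variance $\sigma^2<\infty$, and let $S_t=X_1+\dots+X_t$. Then $\|\max_{t\le k}|S_t|\|\le2\sigma\sqrt k$.

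*Proof:* Put $R_t=\max_{s\le t}|S_s|$ and $R_0=0$. Whenever $R_t>R_{t-1}$ we have $R_t=|S_t|$. So, in all cases,

$$R_t^2-R_{t-1}^2\le2|S_t|(R_t-R_{t-1}).$$

By Jensen's inequality, $|S_t|\le E\{|S_k|\mid X_1,\dots,X_t\}$. Taking expectations and summing over $t$ gives

$$\|R_k\|^2\le2E\{|S_k|R_k\}\le2\sigma\sqrt k\,\|R_k\|.$$

Since $\|R_k\|$ is finite, the claim follows. ■

## Appendix B

The next lemma, used only in Theorem 2, is the one-dimensional case of an inequality of Stone [3].

**Lemma 2:** With $A_n$ as in the proof of Theorem 2, $\|A_ng\|\le\sqrt2\,\|g(U)\|$ for every Borel function $g$.

*Proof:* Write $X_0=U'$ and $X_j=U_j$ for $1\le j\le n$. For $i\ne j$, let $I_{ij}$ indicate that $X_j$ is one of the $k$ points nearest to $X_i$ among the other $n$ points. If $I_{j0}=1$, fewer than $k$ points lie strictly between $X_0$ and $X_j$. Almost surely, at most $k$ points $X_j$ on each side of $X_0$ have this property, so $\sum_{j=1}^nI_{j0}\le2k$. Convexity and an interchange of $X_0$ with $X_j$ give

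$$E(A_ng)^2\le\frac1k\sum_{j=1}^nE\{I_{0j}g^2(X_j)\}=\frac1k\sum_{j=1}^nE\{I_{j0}g^2(X_0)\}\le2Eg^2(U).\quad■$$
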